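# The Optimal Accuracy Exponent of Generalized Linear Fractional Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the cost of maximizing a signed sum of products of rational powers of positive affine functions over a polytope. The error ε is measured relative to the sum of the absolute values of the terms. The signs and exponents determine an integer κ, the largest possible number of nonconvex principal curvatures of a level set. We give an algorithm that solves $O(\varepsilon^{-\kappa/2})$ convex programs, up to factors independent of ε, in two cases. In the first, the terms are treated as having no common factors; the exponents are arbitrary and κ has a closed formula. In the second, factors are shared in any fixed pattern, and the exponent matrix is generic with independent rows. Under the Strong Exponential Time Hypothesis, the exponent κ/2 cannot be lowered for any choice of signs and exponents with κ ≥ 1. Finally, we show that curvature does not bound the oracle complexity of general fractional objectives.

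**Keywords** Generalized linear fractional programming · Global optimization · Concave minorant · Fine-grained complexity

**Mathematics Subject Classification** 90C26 · 90C32 · 68Q17

## 1 Introduction

We consider the generalized linear fractional programming problem

$$
(\mathrm{GLFP}):\quad \max\ g(x)=\sum_{j=1}^p f_j(x),\qquad f_j=\alpha_j\prod_{t=1}^n y_t^{\gamma_{jt}},\qquad \text{s.t. } x\in D .
$$

Here $D\subset\mathbb R^N$ is a nonempty polytope, $\alpha_j\ne0$, and each *factor* $y_t$ is an affine function of $x$ that is positive on $D$. A power of a ratio counts as two factors with opposite exponents.

The *shape* of an instance is the pair $(\sigma,\Gamma)$, where $\sigma_j=\operatorname{sgn}\alpha_j$ and $\Gamma=(\gamma_{jt})$ has no zero row or column. The factors are *private* if each column of $\Gamma$ has exactly one nonzero entry. Any instance can be written in this way by repeating factors.

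For $0<\varepsilon\le1$, a point $\hat x\in D$ is an *ε-solution* if

$$
g(\hat x)\ge g(x)-\varepsilon\sum_j|f_j(x)|\qquad\text{for all }x\in D. \tag{1}
$$

When the $\alpha_j$ have a common sign, this is the usual relative error. In statements about running time all data are rational, and $L$ denotes their encoding length.

Nguyen and Tuy [2] treated problems of this kind by monotonic optimization. Jiao and Shang [1] gave a branch-and-bound algorithm for arbitrary signs and exponents, with an iteration bound of order $\varepsilon^{-N}$. Matsui [3] showed that minimizing a product of two affine functions is already NP-hard. Fully polynomial approximation schemes are known for a fixed number of ratios or factors, under sign or monotonicity assumptions [4–7]. Their exponents of $1/\varepsilon$ grow with the number of ratios or factors, and they come without matching lower bounds. For quadratic objectives, Vavasis [8] obtained the exponent $k/2$, where $k$ counts the eigenvalues of the wrong sign.

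The purpose of this paper is to find the best exponent as a function of the shape. We define a curvature index $\kappa=\kappa(\sigma,\Gamma)$ and prove the following.

1. With private factors and arbitrary rational exponents, κ has a closed formula and the exponent κ/2 is attained. The numbers of terms and factors may grow with the input. For fixed κ, the time is polynomial in $L$ and in $\sum|\gamma_{jt}|$.
2. For any fixed pattern of shared factors, and any fixed rational $\Gamma$ outside an algebraic hypersurface, the exponent κ/2 is attained if $\operatorname{rank}\Gamma=p$. Without the rank condition we attain $(\kappa+1)/2$.
3. For every rational shape with $\kappa\ge1$, an exponent below κ/2 would refute the Strong Exponential Time Hypothesis (SETH).
4. There are fixed fractional objectives outside the class GLFP, of any prescribed finite smoothness, with at most 48 nonconvex directions and arbitrarily large exponent for deterministic algorithms using a separation oracle.

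Several tools are classical. The minorants in Lemma 2 use the condensation inequality of geometric programming [9], and for one ratio they reduce to the quadratic transform [10]. We also use a grid of mesh $\sqrt\varepsilon$ as in [8], the Charnes–Cooper transformation [11], and exponential concavification [12]. The lower bound combines local marginals [13] with the splitting of a formula into blocks of variables [14].

Section 2 defines κ and constructs the minorants. Section 3 gives the algorithm, its convergence, and both complexity bounds. Section 4 contains examples, including item 4. Section 5 states what remains open.

## 2 Concave Minorant Method

In this section the terms are regarded as functions of $y\in\mathbb R^n_{>0}$. The aim is a family of tractable minorants of $g$ that has only κ parameters and second-order contact with $g$.

### 2.1 The curvature index

Write $\gamma_j\in\mathbb R^n$ for the $j$-th row of $\Gamma$. For $u\in\mathbb R^p$ put

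$$
b(u)=\sum_j u_j\gamma_j,\qquad H(u)=\sum_j u_jQ_j,\qquad Q_j=\gamma_j\gamma_j^\top-\operatorname{Diag}\gamma_j .
$$

If $u_j=f_j(y^0)$, these are the gradient and Hessian of $g$ at $y^0$ in the coordinates $v_t=y_t/y_t^0-1$. Let $n_+$ and $n_0$ count the positive and zero eigenvalues of a quadratic form. Define

$$
\kappa=\max\bigl\{\,n_+\bigl(H(u)|_{b(u)^\perp}\bigr):\ \operatorname{sgn}u=\sigma,\ b(u)\ne0\,\bigr\}. \tag{2}
$$

We use the standard identities, valid for $b\ne0$,

$$
n_+(\hat H)=n_+(H|_{b^\perp})+1,\qquad n_0(\hat H)=n_0(H|_{b^\perp}),\qquad 
\hat H=\begin{pmatrix}H&-b\\-b^\top&0\end{pmatrix}. \tag{3}
$$

Let $d_j=\sum_t\gamma_{jt}$ be the *degree* of term $j$. Call factor $t$ *wrong* in term $j$ if $\sigma_j\gamma_{jt}<0$, and let $w_j$ be the number of such factors. Put

$$
\iota_j=\begin{cases}w_j+1,&\sigma_j=1,\ d_j>1,\\ w_j-1,&\sigma_j=-1,\ d_j\ge1,\\ w_j,&\text{otherwise.}\end{cases}
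$$

Call term $j$ *reducible* if $d_j\ne1$ and $\sigma_jd_j(d_j-1)\ge0$.

**Lemma 1** *We have $n_+(\sigma_jQ_j)=\iota_j$. If the factors are private, then*

$$
\kappa=\begin{cases}\sum_j\iota_j-1,&\text{if every term is reducible},\\ \sum_j\iota_j,&\text{otherwise}.\end{cases} \tag{4}
$$

*Proof* Restrict attention to the factors of term $j$. The two Schur complements of

$$
\begin{pmatrix}-\operatorname{Diag}\gamma_j&\gamma_j\\ \gamma_j^\top&-1\end{pmatrix}
$$

show that $Q_j\oplus(-1)$ and $(-\operatorname{Diag}\gamma_j)\oplus(d_j-1)$ have the same inertia. This proves the first claim.

With private factors, $H=\bigoplus_j u_jQ_j$, so $n_+(H)=\sum_j\iota_j$. Note that $Q_j\mathbf 1=(d_j-1)\gamma_j$. If some $d_j=1$, then $H$ has a kernel vector outside $b^\perp$, and restriction to $b^\perp$ preserves $n_+$.

Otherwise $b=Hz$, where $z$ equals $1/(d_j-1)$ on block $j$. Then $\hat H$ is congruent to $H\oplus(-b^\top z)$. By (3), restriction lowers $n_+$ by one exactly when

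$$
b^\top z=\sum_j u_j\frac{d_j}{d_j-1}\ge0 .
$$

This holds for all $u$ of sign $\sigma$ if and only if every term is reducible. ∎

### 2.2 Private factors

Let $S=2+\lceil\sum_{j,t}|\gamma_{jt}|\rceil$. We call two positive vectors *δ-close* if the logarithms of corresponding entries differ by at most δ.

**Lemma 2** *Let $f=\alpha\prod_t y_t^{\gamma_t}$ be one term, with index ι. There are a number $1\le R\le1+\sum_t|\gamma_t|$ and concave functions $\varphi(\cdot;c)\le f$, $c\in\mathbb R^\iota_{>0}$, with the following property. For each $y$ there is a vector $c(y)$ such that*

$$
\varphi(y;c)\ge f(y)-2R\delta^2|f(y)|
$$

*whenever $c$ is δ-close to $c(y)$ and $R\delta^2\le1$.*

*Proof* Let $d$ be the degree, $W$ the set of wrong factors, and $\beta_t=|\gamma_t|$ for $t\in W$. Let $h=\prod_{t\notin W}y_t^{\gamma_t}$.

*Case $\alpha>0$.* If $d>1$, adjoin to $W$ the factor $y_0=1$ with $\beta_0=d-1$. Then $|W|=\iota$. Put $R=1+\sum_W\beta_t$ and

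$$
\varphi(y;c)=R\Bigl(\alpha h\prod_W c_t^{\beta_t}\Bigr)^{1/R}-\sum_W\beta_tc_ty_t .
$$

The weighted AM–GM inequality, applied to $f$ and the numbers $c_ty_t$, gives $\varphi\le f$. The exponents in $h$ are positive and have sum at most $R$, so φ is concave. Set $c_t(y)=f(y)/y_t$. If $c_t=c_t(y)e^{\delta_t}$ with $|\delta_t|\le\delta\le1$, then

$$
\varphi/f=Re^{\sum\beta_t\delta_t/R}-\sum\beta_te^{\delta_t}\ge1-\sum\beta_t\delta_t^2 ,
$$

because $e^s\ge 1+s$ always, and $e^s\le1+s+s^2$ for $|s|\le1$.

*Case $\alpha<0$.* If $d<1$, adjoin $y_0=1$ with $\beta_0=1-d$. Then $|W|=\iota+1$. Put $R=\sum_W\beta_t$ and

$$
\varphi(y;c)=\alpha h\prod_W c_t^{-\beta_t}\Bigl(\frac1R\sum_W\beta_tc_ty_t\Bigr)^R .
$$

Again $\varphi\le f$ by AM–GM. The function φ is a negative term with one wrong factor and degree at least one, so it is concave by Lemma 1. It is unchanged when $c$ is scaled, so we fix one entry of $c$ at 1. Take $c_t(y)$ proportional to $1/y_t$. Then

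$$
\varphi/f=e^{-\sum\beta_t\delta_t}\Bigl(\frac1R\sum\beta_te^{\delta_t}\Bigr)^R\le e^{R\delta^2}\le1+2R\delta^2 . \qquad ∎
$$

Adding these minorants uses $\sum_j\iota_j$ parameters. When every term is reducible, (4) requires us to save one of them. We do so by treating the largest term differently from the others.

Assume that every term is reducible. Give term $j$ the extra factor $1$ with exponent $-d_j$, unless $d_j=0$. The term now has degree zero and exactly $\iota_j\ge1$ wrong factors. In particular, $p\le\kappa+1$. We can write

$$
f_j=\alpha_jr_j^{\sigma_jA_j},\qquad r_j=h_j/k_j,\qquad A_j>0,\qquad \sum_jA_j\le S,
$$

where $k_j$ and $h_j$ are weighted geometric means of the wrong factors and of the remaining factors, respectively.

Single out one term and call it the first. Write $k_1=\prod y_t^{\beta_t}$ with $\sum\beta_t=1$. Let $\ell_c=\sum\beta_tc_ty_t$, where $c>0$ has one entry fixed at 1. The map $x\mapsto x'=(x,1)/\ell_c(x)$ takes $D$ to a polytope $D_c$. The rescaled factors $y'_t=y_t/\ell_c$ are linear in $x'$, and the rescaling does not change any $r_j$. Put

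$$
\varphi_1=h_1(y')\prod c_t^{\beta_t}.
$$

This function is concave in $x'$, and $\varphi_1\le r_1$ by AM–GM. As in Lemma 2, $\varphi_1\ge e^{-\delta^2}r_1$ when $c$ is δ-close to the vector proportional to $(1/y_t)$.

Let $\Theta=60S$. For $j\ge2$, let $\varphi_j$ be the minorant of $r_j^\Theta$ given by Lemma 2, in the variables $y'$. It has $\iota_j$ parameters and $R=1+\Theta$. Since $\varphi_1$ has $\iota_1-1$ parameters, there are κ in total.

Define the increasing functions

$$
\chi_1(a)=\alpha_1a^{\sigma_1A_1},\qquad \chi_j(a)=\alpha_ja^{\sigma_jA_j/\Theta}\quad(j\ge2),
$$

and let $G(a)=\sum_j\chi_j(a_j)$. Then

$$
0<a_j\le\varphi_j(x')\ \text{ for all }j\quad\Longrightarrow\quad g(x)\ge G(a). \tag{5}
$$

**Lemma 3** *Let $B\subset\mathbb R^p_{>0}$ be a compact box on which $|\chi_j(a_j)|\le15|\chi_1(a_1)|$ for all $j$. If $\Lambda\ge2/\min_B|\chi_1|$, then $-e^{-\Lambda G}$ is concave on $B$.*

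*Proof* At $a\in B$, differentiate in the direction $(a_jv_j)_j$. Then $G'=\sum_j e_jv_j$, where $e_1=A_1|\chi_1|$ and $e_j=A_j|\chi_j|/\Theta$ for $j\ge2$. Since $A_j/\Theta\le1/2$,

$$
G''\le\frac{(e_1v_1)^2}{|\chi_1|}-\frac12\sum_{j\ge2}e_jv_j^2 .
$$

The hypothesis gives $\sum_{j\ge2}e_j\le|\chi_1|/4$. By Cauchy–Schwarz,

$$
(e_1v_1)^2\le2(G')^2+2\Bigl(\sum_{j\ge2}e_jv_j\Bigr)^2\le2(G')^2+\frac{|\chi_1|}2\sum_{j\ge2}e_jv_j^2 .
$$

Hence $G''\le\Lambda(G')^2$, which is the claim. ∎

### 2.3 Shared factors

When factors are shared, the concavity of one term can cancel the convexity of another. Two difficulties arise. The forms in (2) may be singular, and the terms may have very different magnitudes. The next two lemmas deal with them in turn.

A *pattern* Ω is the set of positions of the nonzero entries of $\Gamma$.

**Lemma 4** *For each pattern there is a nonzero polynomial on $\mathbb R^\Omega$ such that the following holds wherever it does not vanish. Let $J$ be a set of terms, and let $I$ be a set of factors each of which occurs in some term of $J$. Form $H$ and $b$ from the submatrix $\Gamma_{J,I}$, and let $u\in\mathbb R^J$ have no zero entry.*

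*(i) There are points $u'$ arbitrarily close to $u$ with $n_+(H(u'))\ge n_+(H(u))+n_0(H(u))$.*

*(ii) If $b(u)\ne0$, the same is true of the forms restricted to $b^\perp$.*

We call such a matrix $\Gamma$ *regular*.

*Proof* We prove (ii). By (3) we may work with $\hat H(u)$, which is linear in $u$. If some $\hat H(\dot u)$ is positive definite on $\ker\hat H(u)$, take $u'=u+\tau\dot u$ with small $\tau>0$.

Otherwise, by the separation theorem, there is a nonzero positive semidefinite matrix $X$ with $\hat H(u)X=0$ and $\operatorname{tr}(\hat H(\dot u)X)=0$ for all $\dot u$. We show that this happens only for a null set of matrices $\Gamma$.

Write $X$ as the Gram matrix of vectors $v_t$ $(t\in I)$ and μ in $\mathbb R^{|I|+1}$. Put $z_j=\sum_{t\in I}\gamma_{jt}v_t$, and consider the polynomial

$$
\mathcal L(\Gamma,u,v,\mu)=\operatorname{tr}(\hat H(u)X)=\sum_{j\in J}u_j\Bigl(|z_j|^2-\sum_{t\in I}\gamma_{jt}|v_t|^2-2\langle\mu,z_j\rangle\Bigr).
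$$

At our point, $\mathcal L$ and its derivatives in $u,v,\mu$ vanish. In particular,

$$
|z_j|^2-\sum_t\gamma_{jt}|v_t|^2-2\langle\mu,z_j\rangle=0,\qquad \sum_ju_j\gamma_{jt}(z_j-\mu-v_t)=0 \tag{6}
$$

for all $j\in J$ and $t\in I$.

We claim that $\partial_\Gamma\mathcal L\ne0$. If it vanished, we would have

$$
|v_t|^2=2\langle z_j-\mu,v_t\rangle\qquad\text{for }(j,t)\in\Omega\cap(J\times I). \tag{7}
$$

Multiply (7) by $\gamma_{jt}$, sum over $t$, and substitute in the first equation of (6). The result is $-|z_j|^2=0$. The second equation of (6) now reads $b_t(\mu+v_t)=0$. Choose $t$ with $b_t\ne0$. Then $v_t=-\mu$, and (7) gives $|\mu|^2=2|\mu|^2$. Thus $\mu=0$, and (7) forces every $v_t$ to vanish. This contradicts $X\ne0$.

Our point therefore lies on the smooth hypersurface $\{\mathcal L=0,\ \partial_\Gamma\mathcal L\ne0\}$. The tangent space there is $\{\partial_\Gamma\mathcal L\cdot d\Gamma=0\}$, so the point is critical for the projection to $\Gamma$. By Sard's theorem the critical values form a null set. This set is semialgebraic, so it lies in an algebraic hypersurface.

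For (i), delete the border of $\hat H$ and put $\mu=0$ throughout. There are finitely many pairs $(J,I)$, and we multiply the corresponding polynomials. ∎

For the rest of this subsection, fix a shape with $\Gamma$ regular. Put

$$
m=\kappa\ \text{ if }\operatorname{rank}\Gamma=p,\qquad m=\kappa+1\ \text{ otherwise}.
$$

Call $(u,\Delta)$ *normalized* if $\operatorname{sgn}u=\sigma$, $\sum_j|u_j|=1$, and Δ is a positive diagonal matrix with

$$
1\le\Delta_t^2\sum_{j:\,\gamma_{jt}\ne0}|u_j|\le4\qquad\text{for all }t .
$$

**Lemma 5** *There is a positive integer $M$ with the following property. For every normalized $(u,\Delta)$ there is an integer $m\times n$ matrix $P$, with entries at most $M$ in absolute value, such that*

$$
\Delta\bigl(H(u)-M\,b(u)b(u)^\top\bigr)\Delta-P^\top P\preceq-M^{-1}\mathrm{Id}. \tag{8}
$$

*Proof* Suppose that a counterexample exists for each $M=1,2,\dots$. Pass to a subsequence on which all ratios $|u_i/u_j|$ converge in $[0,\infty]$. Group the terms by order of magnitude into classes $J_1,\dots,J_q$, and put $\lambda_l=\sum_{j\in J_l}|u_j|$. Then

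$$
\lambda_1\to1,\qquad \lambda_{l+1}/\lambda_l\to0,\qquad u_j/\lambda_l\to\bar u_j\ne0\quad(j\in J_l).
$$

Let $I_l$ consist of the factors that occur in $J_l$ and in no earlier class. We may assume that $\Delta_t\sqrt{\lambda_l}\to\bar\Delta_t>0$ for $t\in I_l$.

A term in $J_l$ involves only factors in $I_1\cup\dots\cup I_l$. It contributes $O(\lambda_l/\sqrt{\lambda_a\lambda_{a'}})$ to the $(I_a,I_{a'})$ block of $\Delta H\Delta$. This tends to zero unless $a=a'=l$. Hence

$$
\Delta H\Delta\to\bar\Delta\bar H\bar\Delta,\qquad \Delta b\to\bar\Delta\bar b,\qquad \bar H=\bigoplus_lH_l,\qquad \bar b=(b_1,0,\dots,0),
$$

where $H_l$ and $b_l$ are formed from $\Gamma_{J_l,I_l}$ and $\bar u$.

Suppose first that $\operatorname{rank}\Gamma=p$. Then $\bar b\ne0$. Let $k=(n_++n_0)(\bar H|_{\bar b^\perp})$. Apply Lemma 4(ii) to the first block and Lemma 4(i) to the others. We obtain a vector $\bar u'$ of sign σ whose limiting restricted form has at least $k$ positive eigenvalues. Having at least $k$ positive eigenvalues is an open condition. So the same holds for the actual vectors $u'_j=\lambda_l\bar u'_j$, far enough along the sequence. By (2), $k\le\kappa$.

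It follows that there is a $\kappa\times n$ matrix $P_0$ such that $\bar H$ is negative definite on $\bar b^\perp\cap\ker P_0$.

If $\operatorname{rank}\Gamma<p$, apply Lemma 4(i) to every block. For every $u'$ of sign σ we have $n_+(H(u'))\le\kappa+1$, since $u'$ can be perturbed to make $b(u')\ne0$. The same argument gives a $(\kappa+1)\times n$ matrix $P_0$ such that $\bar H$ is negative definite on $\ker P_0$.

In both cases, compactness of the unit sphere shows that

$$
\bar H-M_0(\bar b\bar b^\top+P_0^\top P_0)\prec0
$$

for some $M_0$. Approximate $\sqrt{M_0}\,P_0\bar\Delta$ by a rational matrix and clear denominators. This gives a fixed integer matrix $P$ with $\bar\Delta(\bar H-M_0\bar b\bar b^\top)\bar\Delta-P^\top P\prec0$. Then (8) holds for all large $M$ in the subsequence, a contradiction. ∎

Now take a box $B=\{y:|y_t/y^0_t-1|\le\eta\text{ for all }t\}$. Choose $U>0$ and a normalized pair $(u,\Delta)$ such that $Uu_j$ approximates $f_j(y^0)$ with relative error at most η. Introduce the coordinates $s_t=(y_t/y_t^0-1)/\Delta_t$. Since $\Delta_t\ge1$, we have $|s_t|\le\eta$ on $B$. With $P$ from Lemma 5, put

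$$
G_c=g/U-\tfrac12|Ps-c|^2,\qquad c\in\mathbb R^m,\quad |c|\le n^2M\eta . \tag{9}
$$

**Lemma 6** *For a sufficiently small $\eta>0$, depending only on the shape, $-e^{-MG_c}$ is concave on $B$, and $U\le2\sum_j|f_j|$ on $B$.*

*Proof* If $t$ and $t'$ occur in term $j$, then $|u_j|\Delta_t\le2$ and $|u_j|\Delta_t\Delta_{t'}\le4$. Hence $\Delta b$ is bounded, and on $B$

$$
\nabla_sG_c=\Delta b+O(\eta),\qquad \nabla_s^2G_c=\Delta H\Delta-P^\top P+O(\eta).
$$

The constants depend only on the shape. For small η, (8) gives $\nabla^2G_c\preceq M\nabla G_c\nabla G_c^\top$, which is the first claim. The second holds because each term varies by a factor $1+O(\eta)$ on $B$. ∎

## 3 Algorithm and Its Global Convergence

### 3.1 The algorithm

We distinguish three cases.

- **Case A:** the factors are private and some term is not reducible.
- **Case B:** the factors are private and every term is reducible.
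- **Case C:** the shape is fixed and $\Gamma$ is regular. The constant $M$ and a rational η from Lemmas 5 and 6 are built into the algorithm.

**Algorithm 1: Concave minorant algorithm**

**Step 1 (Initializing).** By linear programming, find $K\ge3$ such that every factor lies in $[1/K,K]$ on $D$. Put $\delta=\sqrt{\varepsilon/S}/40$. In Cases A and B, choose a rational product grid $\mathcal C$ containing a point δ-close to every possible parameter vector of Sect. 2.2.

**Step 2 (Branching).** Form the following subproblems.

*Case A.* For each $c\in\mathcal C$, maximize over $D$ the sum of the minorants of Lemma 2.

*Case B.* For each choice of the first term and each $c\in\mathcal C$, cover $[K^{-3\Theta},K^{3\Theta}]^p$ by rational boxes on which every $\ln a_j$ varies by at most $1/S$. For each box $B$, choose Λ with $2\le\Lambda\min_B|\chi_1|\le4$ and form

$$
\max\bigl\{-e^{-\Lambda G(a)}:\ x'\in D_c,\ a\in B,\ a_j\le\varphi_j(x')\ \text{for all }j\bigr\}.
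$$

*Case C.* Cover $[1/K,K]^n$ by rational boxes $B$ as in Lemma 6, with rational $U,u,\Delta$. Fix a rational $h\in[\sqrt\varepsilon/(4n),\sqrt\varepsilon/(2n)]$. For each box, each integer $m\times n$ matrix $P$ with entries at most $M$ in absolute value, and each $c\in h\mathbb Z^m$ with $|c|\le n^2M\eta$, form

$$
\max\bigl\{-e^{-MG_c(y(x))}:\ x\in D,\ y(x)\in B\bigr\}.
$$

**Step 3 (Solving).** Run the ellipsoid method on each subproblem, for the number of steps that suffices for a convex program of that size. Keep every point of $D$ that it returns.

**Step 4 (Terminating).** Return the kept point with the largest value of $g$.

Some subproblems may be infeasible or nonconvex. They do no harm, since the analysis needs only one good subproblem.

### 3.2 Convergence analysis

**Theorem 1** *In Cases A, B and C, Algorithm 1 returns an ε-solution.*

*Proof* Fix $x\in D$ and put $E=\varepsilon\sum_j|f_j(x)|$. We find a convex subproblem whose optimal solutions give points with $g\ge g(x)-E/4$. The remaining $3E/4$ allows for numerical errors.

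*Case A.* Take $c$ δ-close to the parameters of $y(x)$. By Lemma 2 the objective is a concave minorant of $g$, and its value at $x$ is at least $g(x)-E/4$.

*Case B.* Let the first term be one with the largest $|f_j(x)|$. Take $c$ δ-close to the parameters of $x$, choosing those of the first term first. Put $a_j=\varphi_j(x')$. Then

$$
e^{-\delta^2}r_1\le a_1\le r_1,\qquad (1-\varepsilon/13)\,r_j^\Theta\le a_j\le r_j^\Theta\quad(j\ge2).
$$

Hence $|\chi_j(a_j)-f_j(x)|\le\varepsilon|f_j(x)|/4$. It follows that $G(a)\ge g(x)-E/4$ and $|\chi_j(a_j)|\le2|\chi_1(a_1)|$.

On a box containing $a$, each $|\chi_j|$ varies by a factor at most $e$. Since $2e^2<15$, Lemma 3 shows that this subproblem is convex. The claim follows from (5).

*Case C.* Take a box containing $y(x)$ and the matrix $P$ of Lemma 5. Obtain $c$ by rounding $Ps$ toward zero on the grid. Then $\frac12|Ps-c|^2\le\varepsilon/8$. By Lemma 6 the subproblem is convex and $UG_c(y(x))\ge g(x)-E/4$. Since $UG_c\le g$ everywhere, the claim follows. ∎

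### 3.3 Computational complexity

#### 3.3.1 The upper bound

**Theorem 2** *(i) Suppose that the factors are private, and let κ be given by (4). An ε-solution can be found in time*

$$
\varepsilon^{-\kappa/2}\,(SL)^{O(\kappa+1)}\log^{O(1)}(2/\varepsilon).
$$

*The shape may be part of the input.*

*(ii) Fix a shape with a regular rational matrix $\Gamma$ of rank $p$. An ε-solution can be found in time*

$$
\varepsilon^{-\kappa/2}\operatorname{poly}(L,\log(2/\varepsilon)),
$$

*where the polynomial depends on the shape. Without the rank condition, the same holds with $\kappa+1$ in place of κ.*

*Proof* We may take $\ln K$ polynomial in $L$. In Cases A and B there are κ parameters, and the logarithm of each ranges over an interval of length $O(S\ln K)$. Hence

$$
|\mathcal C|\le\bigl(O(S^{3/2}\varepsilon^{-1/2}\ln K)\bigr)^\kappa .
$$

In Case B there are also $p\le\kappa+1$ choices of the first term and $(O(S^2\ln K))^p$ boxes. In Case C there are $O(\ln^nK)$ boxes, a bounded number of matrices $P$, and $O(\varepsilon^{-m/2})$ vectors $c$.

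We use the following form of the ellipsoid method [15]. Suppose that a concave function on a rational polytope has values and supergradients bounded by $2^k$, and that these can be approximated in time polynomial in the input length and the number of digits required. Then the function can be maximized within $2^{-k}$ in time polynomial in $k$ and the input length.

All our functions satisfy these conditions with $k$ polynomial in $S$, $L$ and $\log(2/\varepsilon)$. For such a $k$, the tolerance $E$ in Theorem 1 is also at least $2^{-k}$.

In Case B we move the nonlinear constraints into the objective by subtracting $2^{k'}\sum_j\max(0,a_j-\varphi_j)$. This preserves concavity. In the good subproblem, a nearly optimal point violates the constraints by at most $2^{O(k)-k'}$. A sufficiently large polynomial $k'$ therefore changes (5) by less than $E/4$. Step 4 likewise needs only polynomially many digits. ∎

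#### 3.3.2 The matching lower bound

SETH [16] states that for every $\beta>0$ there is a $k$ such that $k$-SAT in ν variables cannot be decided in time $O(2^{(1-\beta)\nu})$.

**Theorem 3** *Fix any shape with rational exponents and $\kappa\ge1$. Under SETH there are no constants $\beta>0$ and $C$ such that ε-solutions can be found in time $O(\varepsilon^{-\kappa/2+\beta}L^C)$. This holds even for one fixed choice of the $\alpha_j$, with all factors in $[1/2,2]$.*

*Proof* We may assume that $\beta<\kappa/2$.

*A curved piece of a level set.* The maximum in (2) is attained on an open set, so it is attained at a rational $u$. Take $\alpha=u$ and $F(y)=\sum_ju_j\prod_ty_t^{\gamma_{jt}}$. Choose a rational $n\times\kappa$ matrix $V$ with columns in $b^\perp$ such that $V^\top HV$ is diagonal and positive definite. Choose a rational vector $e$ with $b^\top e=1$. By the implicit function theorem, near $(v,z)=(0,0)$,

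$$
F(\mathbf 1+Vv-ze)=F(\mathbf 1)-\theta(v,z)\,\bigl(z-\zeta(v)\bigr),\qquad \tfrac12\le\theta\le2. \tag{10}
$$

Here $\zeta(v)=\sum_i\lambda_iv_i^2+O(|v|^3)$ is analytic, has rational Taylor coefficients, and has all $\lambda_i>0$.

Put $\tau=\beta/\kappa^2$. Fix an integer $q\ge2$ with $(q-1)\tau>2/\kappa$, and let π be the Taylor polynomial of ζ of degree $q$.

*The polytope.* Take a $k$-CNF formula with ν variables, $k\ge3$. Let $B$ be a constant to be chosen. Split the variables into $\kappa B$ blocks, indexed by $(i,l)$ with $i\le\kappa$ and $l\le B$. After padding, each block has $w=\lceil\nu/(\kappa B)\rceil$ variables. Read an assignment to a block as an integer $\xi_{il}\in[0,2^w)$. Put

$$
\rho=\frac{2^{-w}}{8B},\qquad r=2^{-\lceil\tau\nu\rceil},\qquad X_{il}=r\rho^l\xi_{il},\qquad v_i=\sum_lX_{il}\in[0,r].
$$

A point of $D$ specifies a probability distribution on the assignments to every set of at most $q'=\max(k,q)$ blocks. Each distribution must be supported on assignments satisfying all clauses within those blocks, and the distributions must have consistent marginals. These conditions are linear. If $D$ is empty, the formula is unsatisfiable, and linear programming detects this.

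A polynomial of degree at most $q$ in the $X_{il}$ has a well-defined formal expectation $\tilde{\mathbb E}$, computed monomial by monomial. It is linear on $D$. Define the factors by

$$
y=\mathbf 1+V\bar v-ze,\qquad \bar v=\tilde{\mathbb E}\,v,\qquad z=\tilde{\mathbb E}\,\pi(v).
$$

For large ν they lie in $[1/2,2]$, and (10) applies throughout $D$.

*A variance estimate.* Let $\mathcal V=\sum_{i,l}\operatorname{Var}X_{il}$. For $l<l'$, draw two independent samples from the distribution on blocks $(i,l)$ and $(i,l')$. If the two values of $X_{il}$ differ, they differ by at least $r\rho^l$. The two values of $X_{il'}$ differ by at most $r\rho^l/(8B)$. Therefore

$$
|\operatorname{Cov}(X_{il},X_{il'})|\le\frac{\operatorname{Var}X_{il}}{8B},\qquad\text{and so}\qquad 
\tilde{\mathbb E}(v_i-\bar v_i)^2\ge\frac34\sum_l\operatorname{Var}X_{il}.
$$

Expand π about $\bar v$. Its quadratic coefficients differ by $O(r)$ from those at the origin. For $2\le j\le q$, a product of $j$ centered variables $X_{il}-\mathbb EX_{il}$ has expectation at most $r^{j-2}\mathcal V$ in absolute value, by Cauchy–Schwarz. For large ν it follows that

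$$
z-\zeta(\bar v)\ge\tfrac12\min_i\lambda_i\cdot\mathcal V-O(r^{q+1}). \tag{11}
$$

*The gap.* Put $s=r\rho^B=\Theta(2^{-(1/\kappa+\tau)\nu})$. The choice of $q$ gives $r^{q+1}=o(s^2)$.

A satisfying assignment gives a point of $D$ with $z=\pi(\bar v)$. By (10), its value is at least $F(\mathbf 1)-o(s^2)$.

Now suppose that the formula is unsatisfiable, and take any point of $D$. Some block has no value of probability greater than $1-1/k$. Indeed, otherwise the union bound would show that the most likely values satisfy every clause. For that block, two independent samples differ with probability at least $1/k$, so $\mathcal V\ge s^2/(2k)$. By (10) and (11), the value of the point is at most $F(\mathbf 1)-c_0s^2$, for a constant $c_0>0$.

The sum $\sum_j|f_j|$ is bounded. Thus an ε-solution decides the formula when ε is a sufficiently small constant multiple of $s^2$.

*The running time.* For this ε,

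$$
\varepsilon^{-\kappa/2+\beta}=O\bigl(2^{(1/\kappa+\tau)(\kappa-2\beta)\nu}\bigr)=O\bigl(2^{(1-\beta/\kappa)\nu}\bigr).
$$

The instance has size $L=2^{O(q'\nu/B)}\operatorname{poly}(\nu)$. Choose $B$ so large that $L^C$, and all other work polynomial in $L$, is $O(2^{\beta\nu/(2\kappa)})$. Then $k$-SAT is decided in time $O(2^{(1-\beta/(2\kappa))\nu})$ for every $k$, contrary to SETH. ∎

**Corollary 1** *Fix a rational shape that either has private factors, or is regular and has rank $p$.*

*(i) Under SETH, its optimal accuracy exponent is κ/2.*

*(ii) Unless $\mathrm P=\mathrm{NP}$, it can be solved in time polynomial in $L$ and $\log(2/\varepsilon)$ if and only if $\kappa=0$.*

*Proof* Only the hardness in (ii) remains to be shown. Repeat the construction for 3-SAT with $q=2$, $B=\nu$, $w=1$ and $r=\rho^{3B}$. Now $\pi=\sum_i\lambda_iv_i^2$, so (11) holds with constants independent of $B$. Also $r^3=o(s^2)$. Both $L$ and $\log(1/\varepsilon)$ are polynomial in ν. ∎

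## 4 Examples

We report no numerical experiments. The following examples show what the theorems give and where the principle behind them stops.

**Example 1 (Classical problems).** Formula (4) gives Table 1. A minimization problem is treated by changing all signs. In each row the optimal exponent is κ/2 under SETH, whatever the dimension $N$.

**Table 1** The index κ for some problems with private factors

| Problem | κ |
|---|---|
| Maximize or minimize a sum of $p$ linear ratios | $p-1$ |
| The problem of [1], with $T_j$ powers of ratios in term $j$ and no constant numerator or denominator | $\sum_jT_j-1$ |
| Minimize a product of $T$ positive powers | $T-1$ |
| Minimize a sum of $p$ products of $T$ affine functions | $p(T-1)$ |
| Maximize a sum of $p$ products of positive powers, all of degree above 1 | $p-1$ |
| The same, when exactly $p'<p$ terms have degree above 1 | $p'$ |

**Example 2 (The gain from shared factors).** Let $p=n\ge2$ and all $\sigma_j=-1$. Suppose that $0<\gamma_{jj}<1$ and that $\gamma_{jt}<-1$ for $t\ne j$. If the factors are repeated so as to be private, (4) gives $\kappa=n$.

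With shared factors we have $H(u)\preceq\operatorname{Diag}\bigl(\sum_j|u_j|\gamma_j\bigr)$. The $t$-th diagonal entry is less than $|u_t|-\sum_{j\ne t}|u_j|$, so at most one entry is positive. Hence $\kappa\le1$, and letting one term dominate shows that $\kappa=1$. For generic exponents in this range, sharing therefore lowers the optimal exponent from $n/2$ to $1/2$.

**Example 3 (The limit of the curvature principle).** One might expect a few nonconvex directions to give a small exponent for every fixed fractional objective. This is false. We state the result for minimization.

**Theorem 4** *Let $s\ge2$, and let $q\ge3$ be odd. There are a compact convex body $\mathcal Y\subset\mathbb R^{4s}$ and a rational function, extending to a $C^{q-1}$ function on $\mathcal Y$, with the following properties.*

*(i) Its Hessian has at most 48 negative eigenvalues at every point of $\mathcal Y$.*

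*(ii) Every deterministic algorithm that minimizes it within additive error ε, over polytopes in $\mathcal Y$ given by a separation oracle, needs $\Omega(\varepsilon^{-\omega})$ queries, where $\omega=\ln s/(4q\ln5)$.*

*Proof* Let $\mathcal Y$ be the convex hull of the points

$$
x(v)=(v_i,v_i^2,v_i^3,v_i^4)_{i\le s},\qquad v\in[0,1]^s .
$$

Each point of $\mathcal Y$ is the moment vector of a random $v$. Let $X_i,T_i,Y_i$ be the central moments of $v_i$ of orders 2, 3 and 4. They are polynomials on $\mathcal Y$. Put $X=\sum_iX_i$ and $Z=\sum_iT_i^2$, and define

$$
F=\sum_i(Y_i+3X_i^2)+\frac{8Z}{X}-\frac{X^2}2,
$$

with $F=0$ where $X=0$. The function in the theorem is $F^q$.

Since $|T_i|,Y_i\le X_i$, the derivatives of $F$ of order $j$ are $O(X^{1-j})$. Those of $F^q$ are therefore $O(X^{q-j})$. So $F^q$ is $C^{q-1}$, and its Hessian vanishes where $X=0$.

(i) Let $X>0$, and differentiate along a line on which the mean of $v_i$ has derivative $a_i$. Direct calculation gives

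$$
X_i''=-2a_i^2,\qquad T_i''=-6a_iX_i',\qquad Y_i''=-8a_iT_i'-12X_ia_i^2 .
$$

If $X'=0$, then

$$
F''=\sum_i\Bigl[6X_i'^2-\frac{96T_i}{X}a_iX_i'+\frac{16}{X}T_i'^2-8a_iT_i'+\Bigl(2X+\frac{16Z}{X^2}-24X_i\Bigr)a_i^2\Bigr].
$$

Completing the squares in $X_i'$ and $T_i'$ gives

$$
F''\ge\sum_i\Bigl[X-24X_i+\frac{16(Z-24T_i^2)}{X^2}\Bigr]a_i^2 .
$$

At most 23 indices satisfy $24X_i>X$, and at most 23 satisfy $24T_i^2>Z$. Impose $a_i=0$ for these indices, together with $X'=0$ and $F'=0$. Under these at most 48 linear conditions, $(F^q)''=qF^{q-1}F''\ge0$.

(ii) For $k\ge1$, let $\mathcal E$ consist of the $s^k$ points $\sum_{l=1}^k5^{-l}e_{i_l}$, where $e_1,\dots,e_s$ are the unit vectors. Suppose that two of them first differ at level $l$, and let $d$ be their difference. Then $5^ld$ has two entries of absolute value at least $3/4$, and the squares of its other entries have sum at most $1/8$. Hence

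$$
\sum_id_i^4\ge\tfrac38|d|^4,\qquad |d|^2\ge5^{-2k}.
$$

Let $d$ now be the difference of two independent samples from a distribution on $\mathcal E$. Then

$$
\sum_i(2Y_i+6X_i^2)=\mathbb E\sum_id_i^4\ge\tfrac38\bigl(\mathbb E|d|^2\bigr)^2=\tfrac32X^2 .
$$

Thus $F\ge X^2/4$ on the convex hull of $x(\mathcal E)$.

We finish with a hiding-set argument, in the sense of [17]. Let $D_0$ be the convex hull of the midpoints of all pairs of distinct points of $x(\mathcal E)$. The function $X$ is concave, so $X\ge5^{-2k}/4$ on $D_0$. Therefore $F^q\ge2\varepsilon$ on $D_0$, where $\varepsilon=\frac12(5^{-4k}/64)^q$. On the other hand, for each $v\in\mathcal E$, the minimum over $D_v=\operatorname{conv}(D_0\cup\{x(v)\})$ is zero.

Answer all queries according to $D_0$. An inequality valid for $D_0$ cuts off at most one point $x(v)$, since otherwise it would cut off a midpoint. After fewer than $s^k$ queries, the answers are still consistent with some $D_v$. The algorithm must return a point of $D_0$, and this point is not ε-optimal for $D_v$. Since $s^k=\Theta(\varepsilon^{-\omega})$, the claim follows. ∎

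## 5 Concluding Remarks

Under SETH, the optimal accuracy exponent of GLFP is half the curvature index κ for every rational shape with private factors. The same holds with any pattern of shared factors when the exponent matrix is generic and has independent rows. The algorithm has only κ parameters that need a grid refining with ε.

Two cases with shared factors are not settled here. For a generic matrix with dependent rows, the exponent is determined only to lie between $\kappa/2$ and $(\kappa+1)/2$. For a nongeneric matrix, the lower bound κ/2 still holds, but the upper bound proved here is the one obtained by repeating factors. The function in Theorem 4 is not a GLFP objective, so it does not decide these cases. It does show that a proof of the exponent κ/2 for them cannot rest on curvature and finite smoothness alone.

## References

[1] Jiao, H.-W., Shang, Y.-L.: Two-level linear relaxation method for generalized linear fractional programming. J. Oper. Res. Soc. China (published online 2022)

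[2] Nguyen, T.H.P., Tuy, H.: A unified monotonic approach to generalized linear fractional programming. J. Glob. Optim. **26**, 229–259 (2003)

[3] Matsui, T.: NP-hardness of linear multiplicative programming and related problems. J. Glob. Optim. **9**, 113–119 (1996)

[4] Depetrini, D., Locatelli, M.: Approximation of linear fractional-multiplicative problems. Math. Program. **128**, 437–443 (2011)

[5] Mittal, S., Schulz, A.S.: An FPTAS for optimizing a class of low-rank functions over a polytope. Math. Program. **141**, 103–120 (2013)

[6] Goyal, V., Ravi, R.: An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. Oper. Res. Lett. **41**, 191–196 (2013)

[7] Shen, P., Huang, B., Wang, L.: Range division and linearization algorithm for a class of linear ratios optimization problems. J. Comput. Appl. Math. **350**, 324–342 (2019)

[8] Vavasis, S.A.: Approximation algorithms for indefinite quadratic programming. Math. Program. **57**, 279–311 (1992)

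[9] Duffin, R.J.: Linearizing geometric programs. SIAM Rev. **12**, 211–227 (1970)

[10] Shen, K., Yu, W.: Fractional programming for communication systems, Part I: Power control and beamforming. IEEE Trans. Signal Process. **66**, 2616–2630 (2018)

[11] Charnes, A., Cooper, W.W.: Programming with linear fractional functionals. Naval Res. Logist. Q. **9**, 181–186 (1962)

[12] Avriel, M., Diewert, W.E., Schaible, S., Zang, I.: Generalized Concavity. Plenum, New York (1988)

[13] Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. **3**, 411–430 (1990)

[14] Pătraşcu, M., Williams, R.: On the possibility of faster SAT algorithms. In: Proc. 21st ACM-SIAM Symposium on Discrete Algorithms, pp. 1065–1075 (2010)

[15] Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)

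[16] Impagliazzo, R., Paturi, R.: On the complexity of k-SAT. J. Comput. Syst. Sci. **62**, 367–375 (2001)

[17] Kaibel, V., Weltge, S.: Lower bounds on the sizes of integer programs without additional variables. Math. Program. **154**, 407–425 (2015)
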